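\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{How Many Players Does It Take to Break a Clique?\\
\large Coalitions in Undirected PageRank Games with Uniform Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D. Avis, K. Iwama and D. Paku introduced games in which the $n$ vertices of an
undirected graph try to raise their PageRank. Either endpoint may delete an edge,
but both must agree to add one. They showed that the complete graph is the only
connected graph that is an equilibrium for every jump probability $\alpha$.
We ask how many players must collude in order to upset it, and give the exact answer
for the uniform jump distribution, every $0<\alpha<1$ and every $n\ge5$.
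In the \emph{no-payment model} each member of a coalition has to gain. Here the
smallest successful coalition is a strict majority, whatever the value of $\alpha$.
In the \emph{side-payment model} only the total PageRank of the coalition has to rise.
Here its size is the least integer exceeding $1+\frac{1-\alpha}{2-\alpha}(n-2)$.
We also show that every other connected graph is upset by at most two players.
In both models this determines all $k\ge 2$ for which a $k$-strong equilibrium
without isolated vertices exists, and all the connected ones.
\end{abstract}

\section{Introduction}

The PageRank of Brin and Page \cite{brin} is the stationary distribution of a random walk
that, at each step, jumps with probability $\alpha$ to a vertex drawn from a
distribution $\bm q$. Hopcroft and Sheldon \cite{hs} made it the payoff of a game on
directed graphs in which each vertex chooses its outlinks. Avis, Iwama and Paku
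\cite{aip} moved the game to undirected graphs. In their \emph{add-delete-model} a player
may cut her edges, and may add an edge to one other player if that player gains too.
They proved that a connected graph is a Nash equilibrium for all $\alpha$ exactly
when it is complete, and remarked that this would be a bleak fate for a social network.

In this paper we ask whether the players can leave the complete graph by acting
together, and how many of them are needed. All our theorems assume that
$\bm q$ is uniform.

{\bf Motivation.}
In the directed game the question is trivial. If two vertices of a complete
digraph on $n\ge3$ vertices link only to each other, they keep all their inlinks and
both gain. In the undirected game a player who stops giving PageRank to a
neighbour also stops receiving it. A group that cuts itself off from $K_n$
gets exactly the total that it had before. To do better it must stay attached to the
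other players and lower their degrees, which it can do only by lowering its own.

A coalition has exponentially many ways to attempt this. It can concentrate its
cuts on a few victims, give its members different roles, and cut internal edges to move
PageRank from one member to another. We show that none of this helps below a
sharp threshold, which for fixed $\alpha$ is a constant fraction of all the players.

{\bf Outline of the paper.}
A graph without isolated vertices is a \emph{$k$-strong equilibrium} if no
coalition of at most $k$ players has a profitable deviation. Section
\ref{prelim} gives the definitions. The results hold for each fixed $0<\alpha<1$.

Section \ref{pairs} treats coalitions of two. We prove that every component of a
$2$-strong equilibrium is complete. So $K_n$ is the only connected candidate
for any $k\ge2$.

Section \ref{nopay} treats the \emph{no-payment model}, in which every member of the
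coalition must gain. For $n\ge5$ and $k\ge2$, a $k$-strong equilibrium exists if and only if
\[
k\le n/2 .
\]
The main step is a statement about PageRank alone. In a connected graph that is not
regular, a clique holding at least half of the vertices cannot contain all
the vertices whose PageRank is below average.

Section \ref{sidepay} treats the \emph{side-payment model}, in which the
members pool their PageRank. For $n\ge3$ and $k\ge2$, a $k$-strong equilibrium exists
if and only if
\[
k\le 1+\frac{1-\alpha}{2-\alpha}\,(n-2).
\]
The main step is that a clique which omits at most this many vertices always holds at
least its proportional share of the PageRank.

For example, with $n=1000$ and $\alpha=0.15$ it takes $501$ players to break the
complete graph without payments and $460$ with them.

{\bf Related work.}
The closest result is Theorem 5.3 of \cite{aip}, quoted above. It shows that $K_n$
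resists single players, and it excludes the other connected graphs by letting $\alpha$ tend to $0$.
Istrate and Bonchi\c{s} \cite{ib} study the stability of undirected centrality games
against changes of one edge. We know of no earlier bounds on the size of a
successful coalition in the undirected PageRank game.

On directed graphs, Nash equilibria are studied in \cite{hs,chen,catalano} and
collusion in \cite{zhang,gyongyi}. De Kerchove, Ninove and Van Dooren \cite{kerchove}
describe the outlinks that maximize the total PageRank of a set of pages, which is the
objective of our side-payment model.

Boldi, Furia and Vigna \cite{bfv} show that for every $\alpha$ a new undirected edge can
lower the PageRank of one endpoint. Boldi, D'Ascenzo, Furia and Vigna \cite{bdfv} show that it
cannot lower both, and relate the endpoint that gains to the flow of PageRank
along the edge. In Section \ref{pairs} we have to find an edge that raises both.
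The easier half of that argument, for the vertex called $u$, is close to theirs.

Strong equilibria are due to Aumann \cite{aumann}, and the version with bounded coalitions
appears in \cite{afm}. We take the rules by which a coalition may change a
network from Dutta and Mutuswami \cite{dm} and Jackson and van den Nouweland \cite{jn}.

\section{Preliminaries}
\label{prelim}

\subsection{PageRank values}

Let $G=(V,E)$ be a simple undirected graph on $n$ vertices with degrees $d_v$.
We write $x\sim v$ for adjacent vertices, and $x\nsim v$ for \emph{distinct}
non-adjacent vertices. Fix $0<\alpha<1$ and put
\[
\beta=1-\alpha,\qquad \gamma=\beta/\alpha .
\]
Let $\bm\pi$ be the PageRank vector for uniform $\bm q$. We use the scaled payoff
$p_v=n\pi_v$, whose average is $1$. A walk at an isolated vertex waits there for the next
jump, so such a vertex has $p_v=1$. For the other vertices let $y_v=p_v/d_v$. The
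PageRank equations are
\begin{equation}
\label{pr}
p_v=d_vy_v=\alpha+\beta\sum_{x\sim v}y_x .
\end{equation}
They can be rearranged as
\begin{equation}
\label{flow}
d_vy_v=1+\gamma r_v,\qquad\text{where}\quad r_v=\sum_{x\sim v}(y_x-y_v).
\end{equation}
So $p_v$ depends only on the component of $v$. The $r_v$ sum to zero over a
component, and hence the payoffs in a component sum to its number of vertices.

Now let $G$ be connected with $n\ge2$. Let $A$ be its adjacency matrix, $D$ its diagonal
degree matrix, and $M=D-\beta A$. Then (\ref{pr}) reads $M\bm y=\alpha\bm 1$. The matrix
\[
K=M^{-1}=\sum_{j\ge0}(\beta D^{-1}A)^jD^{-1}
\]
is symmetric and all its entries are positive. As in \cite{hs,aip}, the potential $\phi_{xv}$ is the
probability that a walk from $x$ visits $v$ before its first jump. Thus $\phi_{vv}=1$, and
$\phi_{xv}=\frac{\beta}{d_x}\sum_{z\sim x}\phi_{zv}\le\beta$ for $x\ne v$.
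Comparing with $MK=I$ gives
\begin{equation}
\label{green}
K_{xv}=\phi_{xv}K_{vv},\qquad
K_{vv}=\frac1{d_v-\beta\sum_{x\sim v}\phi_{xv}}\le\frac1{(1-\beta^2)d_v}.
\end{equation}

The next lemma is the usual maximum principle. The related bound $y_v\le1$
is Theorem 1.1 of \cite{hhl}.

\begin{lemma}
\label{maxp}
Let $G$ be connected. If $G$ is regular then $p_v=1$ for all $v$. Otherwise
$\bm y$ is not constant and $1/d_{\max}<y_v<1/d_{\min}$ for all $v$.
In that case every vertex of maximum degree has $p_v>1$, and every vertex of minimum degree has $p_v<1$.
\end{lemma}

\begin{proof}
We may assume $n\ge 2$. For $\delta>0$, the $v$th entry of $M(\bm y-\bm 1/\delta)$ is $\alpha(1-d_v/\delta)$.
Take $\delta=d_{\max}$ and $\delta=d_{\min}$, and multiply by the positive matrix $K$.
This gives both the regular case and the strict bounds.
If $\bm y$ is constant then (\ref{flow}) gives $d_v=1/y_v$, so $G$ is regular.
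\end{proof}

\subsection{Coalitions in undirected PageRank games}

A \emph{deviation} by a coalition $C\subseteq V$ deletes any edges that have an endpoint in $C$
and adds any edges that have both endpoints in $C$. As in \cite{aip}, a player may not
leave herself without an edge, although she may isolate somebody else.

A deviation is \emph{profitable} in the no-payment model if $p_v$ strictly increases
for every $v\in C$. It is profitable in the side-payment model if $\sum_{v\in C}p_v$ strictly increases.
In either model, a \emph{$k$-strong equilibrium} is a graph without isolated vertices in which
no coalition of at most $k$ players has a profitable deviation.

An equilibrium of the side-payment model is also one of the no-payment model. An improving
move in the add-delete-model is a profitable deviation by one or two players. So for $k\ge2$ both
notions refine the equilibria of \cite{aip}.

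We write $U=V\setminus C$ for the set of \emph{outsiders}, and put $c=|C|$ and $m=|U|$.
After any deviation from $K_n$ the outsiders still form a clique. Our stability proofs
use nothing else about the deviation.

\section{Coalitions of Two}
\label{pairs}

In this section we reduce the study of strong equilibria to the study of cliques.

\begin{theorem}
\label{thmpairs}
Let $\bm q$ be uniform and $0<\alpha<1$. In either model, every component of a $2$-strong
equilibrium is a complete graph.
\end{theorem}

\begin{proof}
It is enough to treat the no-payment model. Two players with payoffs below $1$ can form a
component $K_2$, where each receives $1$. So at most one player has a payoff below $1$.

Suppose that some component is not complete, and restrict attention to it.
We find a missing edge whose addition helps both endpoints.
If the component is regular then any missing edge will do, by Lemma \ref{maxp}. Its
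endpoints become the vertices of maximum degree in a graph that is not regular.

Otherwise let $w$ have minimum degree. Then $p_w<1$, so every $x\ne w$ has $p_x\ge1$,
$r_x\ge0$ and, by Lemma \ref{maxp}, $d_x>d_w$. Let $t=\max_{x\ne w}y_x$. If $y_x=t$ and $x\nsim w$, then
$r_x\ge0$ forces every neighbour of $x$ to have the value $t$ too. Following a path to $w$,
we find a vertex $v\sim w$ with $y_v=t$.

The vertex $v$ has at least $d_v-d_w\ge1$ neighbours $x$ with $x\nsim w$. Let $u$ be one of
them for which $y_u$ is largest. Then
\[
0\le r_v\le (y_w-t)-(d_v-d_w)(t-y_u),
\]
and in particular $y_u\le t\le y_w$. We have $y_w\le\alpha/d_w+\beta t$ by (\ref{pr}),
and $t\ge1/d_v$ because $p_v\ge1$. Hence $y_w-t\le\alpha(1/d_w-1/d_v)$, and so
\begin{equation}
\label{close}
t-y_u\le\frac{\alpha}{d_vd_w}.
\end{equation}
Add the edge $uw$, and mark the quantities of the new graph with primes. Then $M'\bm y'=\alpha\bm1$ and
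\begin{equation}
\label{update}
M'\bm y=\alpha\bm1+(y_u-\beta y_w)\bm e_u+(y_w-\beta y_u)\bm e_w ,
\end{equation}
where $\bm e_u$ and $\bm e_w$ are unit vectors.

\emph{The player $w$ gains.} Let $\bm z=(d_w+1)\bm y'-d_w\bm y$, so that $z_w=p'_w-p_w$.
By (\ref{update}), the entries of $M'\bm z$ equal $\alpha$ except at $u$ and $w$. There,
by (\ref{pr}) and (\ref{close}),
\begin{align*}
(M'\bm z)_u&=\alpha-d_w(y_u-\beta y_w)\ge\alpha(1-p_w)>0,\\
(M'\bm z)_w&=\alpha-d_w(y_w-\beta y_u)=-\beta\sum_{x\sim w}(y_x-y_u)\ge-\frac{\alpha\beta}{d_v}.
\end{align*}
Multiply by row $w$ of $K'$ and keep only the terms of $v$ and $w$. By (\ref{green}),
\[
z_w>\alpha K'_{ww}\Bigl(\phi'_{vw}-\frac{\beta}{d_v}\Bigr)\ge0,
\]
since a walk from $v$ steps directly to $w$ with probability $\beta/d_v$.

\emph{The player $u$ gains.} We have $y_w-\beta y_u>0$. Also $\phi'_{wu}<\beta$, because $w$ has a
neighbour other than $u$. So (\ref{update}) and (\ref{green}) give
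\[
y_u-y'_u=K'_{uu}\bigl(y_u-\beta y_w+\phi'_{wu}(y_w-\beta y_u)\bigr)
<K'_{uu}(1-\beta^2)y_u\le\frac{y_u}{d_u+1}.
\]
Therefore $p'_u=(d_u+1)y'_u>d_uy_u=p_u$. The pair $\{u,w\}$ has a profitable deviation, a contradiction.
\end{proof}

\section{No-Payment Model}
\label{nopay}

In this section every member of a coalition has to gain. The threshold turns out
not to depend on the jump probability.

\begin{theorem}
\label{thmnopay}
Let $\bm q$ be uniform, $0<\alpha<1$, $n\ge5$ and $k\ge2$. The no-payment model has a
$k$-strong equilibrium on $n$ vertices if and only if $k\le n/2$. In that case $K_n$ is one,
and it is the only connected one.
\end{theorem}

Section \ref{major} rules out equilibria for $k>n/2$, and Section \ref{minor} shows that
$K_n$ is an equilibrium for $k\le n/2$. Uniqueness then follows from Theorem \ref{thmpairs}.

\subsection{Majorities}
\label{major}

\begin{lemma}
\label{lemmajor}
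If $n/2<c\le n-2$, then any $c$ players have a profitable deviation from $K_n$ in the no-payment model.
\end{lemma}

\begin{proof}
Let each member cut one edge to an outsider, in such a way that every outsider loses an edge.
The new graph is connected because $m\ge2$. Each member has degree $n-2$ and each outsider
has degree at most $n-2$. Since $c>m$, some outsider has smaller degree.
By Lemma \ref{maxp}, every member now has a payoff above $1$.
\end{proof}

Suppose that $G$ is a $k$-strong equilibrium with $n\ge5$ and $k>n/2$. By Theorem \ref{thmpairs} it
is a disjoint union of cliques, so all payoffs are $1$. A component with $N\ge5$ vertices would be broken by
$\lfloor N/2\rfloor+1\le k$ of them, by Lemma \ref{lemmajor}. Hence $G$ has two components $K_a$ and
$K_b$ with $2\le a\le b\le4$.

Join one vertex of $K_a$ to $b-a+1$ vertices of $K_b$.
These $b-a+2$ players now have degree $b$, and the remaining vertices of their component have smaller
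degree. So they all gain. Their number is at most $3\le k$, unless $(a,b)=(2,4)$.
In that case their number is $4$, and $k\ge4$ because $n\ge6$. Thus $G$ is not a $k$-strong equilibrium.

\subsection{Minorities}
\label{minor}

All payoffs in $K_n$ are $1$, so the following proposition completes the proof of
Theorem \ref{thmnopay}. It also shows that the theorem is unchanged if, as in \cite{jn},
a deviation counts as profitable when one member gains and none loses.

\begin{proposition}
\label{propminor}
Let $U$ be a clique of a graph $G$, let $C=V\setminus U$, and suppose that $c\le m$.
If $p_v\ge1$ for all $v\in C$, then $p_v=1$ for all $v\in C$.
\end{proposition}

The idea is to compare the spread of $\bm y$ on $C$ with its spread on $U$.
Counting degrees gives a lower bound on the difference between the two. On the other hand, a
member who does not lose has a value $y_v$ that is at most the average over her neighbours.
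This gives an upper bound, and the two bounds are incompatible.

\begin{proof}
A component that misses $U$ lies in $C$ and has average payoff $1$, so all its payoffs
are $1$. Removing it only lowers $c$. We may therefore assume that $G$ is connected.
If $G$ is regular we are done. Suppose that it is not, so that $n\ge3$ and $m\ge2$.

\medskip\noindent
\emph{Step 1: degrees.}
By Lemma \ref{maxp}, a vertex of minimum degree lies in $U$. So $d_{\min}\ge m-1$ and
\begin{equation}
\label{range}
\frac1{n-1}<y_x<\frac1{m-1}\le\frac2{n-2}\qquad(x\in V).
\end{equation}
Let $\ell_x=n-1-d_x$ be the number of non-neighbours of $x$. For $v\in C$ we have
$d_v\ge1/y_v>m-1$, so $d_v\ge m$ and $\ell_v\le m-1$. For $u\in U$ we have $d_u\ge m-1$ and
$\ell_u\le m$. With $\theta=(m-1)/m$ this gives
\begin{equation}
\label{theta}
\ell_v\le\theta d_v\quad(v\in C),\qquad\theta\ell_u\le d_u\quad(u\in U).
\end{equation}
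Let $\mu$ be the mean of $\bm y$ over $V$, and put
\[
\eta_x=y_x-\mu,\qquad s=\frac2{n-2},\qquad h=s-\mu .
\]
By (\ref{range}) we have $h>0$, $(n-1)\mu>1$ and $-\mu<\eta_x<h$. Since the $\eta_x$ sum to zero,
\begin{equation}
\label{compl}
r_v=-(d_v+1)\eta_v-\sum_{x\nsim v}\eta_x .
\end{equation}
The hypothesis says that $r_v\ge0$ for $v\in C$.

\medskip\noindent
\emph{Step 2: a lower bound.}
For a function $f$ on $V$ write $\langle f\rangle=\sum_{v\in C}f_v-\sum_{u\in U}f_u$.
For $v\in C$ let $i_v$ be the number of non-neighbours of $v$ in $C$. Put
\[
R=\sum_{v\in C}r_v,\qquad \eta(C)=\sum_{v\in C}\eta_v,\qquad J=\langle d\eta\rangle,\qquad
\mathcal E=\sum_{xz\in E}(y_x-y_z)^2 .
\]
Here $\mathcal E>0$, as $\bm y$ is not constant.
Sum (\ref{compl}) over $C$. All $n-1-d_u$ non-neighbours of an outsider $u$ lie in $C$, and
$\sum_{u\in U}\eta_u=-\eta(C)$. We obtain
\begin{equation}
\label{id1}
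(n-2)\,\eta(C)=R+J+\sum_{v\in C}i_v\eta_v .
\end{equation}
Next write (\ref{flow}) as $\mu d_x+d_x\eta_x=1+\gamma r_x$ and apply $\langle\cdot\rangle$.
We have $\langle r\rangle=2R$. The edges between $C$ and $U$ cancel in $\langle d\rangle$, so
$\langle d\rangle=-(m-c)(n-1)-\sum_{v\in C}i_v$. Hence
\begin{equation}
\label{id2}
J=2\gamma R+\mu\sum_{v\in C}i_v+(m-c)\bigl((n-1)\mu-1\bigr)\ \ge\ 2\gamma R+\mu\sum_{v\in C}i_v .
\end{equation}
Now multiply the same equation by $\eta_x$ before applying $\langle\cdot\rangle$. Since
$\sum_{x\in V}r_x\eta_x=-\mathcal E$, the result is
\[
\mu J+\langle d\eta^2\rangle=2\eta(C)+2\gamma\sum_{v\in C}r_v\eta_v+\gamma\mathcal E .
\]
Eliminate $\eta(C)$ by (\ref{id1}) and solve for $\langle d\eta^2\rangle$. The coefficient of $J$
is $s-\mu=h>0$. So (\ref{id2}) and $\mathcal E>0$ give
\begin{equation}
\label{lower}
\langle d\eta^2\rangle>\sum_{v\in C}r_v\bigl(s+2\gamma(h+\eta_v)\bigr)+\sum_{v\in C}i_v(s\eta_v+h\mu).
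\end{equation}

\medskip\noindent
\emph{Step 3: an upper bound.}
For $v\in C$ let $\zeta_v=\max(\eta_v,-h)$ and $b_v=\zeta_v-\eta_v\ge0$.
The numbers $\zeta_v$ and $\eta_v$ have the same sign. So by (\ref{compl}),
\begin{align*}
d_v\eta_v^2&\le d_vb_v^2-d_v\zeta_v^2+2(d_v+1)\zeta_v\eta_v\\
&=d_vb_v^2-d_v\zeta_v^2-2\zeta_vr_v-2\zeta_v\sum_{x\nsim v}\eta_x .
\end{align*}
For each non-neighbour $u\in U$ use $-2\zeta_v\eta_u\le\theta\eta_u^2+\zeta_v^2/\theta$.
By (\ref{theta}) we have $(\ell_v-i_v)/\theta+i_v\le d_v$, and therefore
\[
d_v\eta_v^2\le d_vb_v^2-2\zeta_vr_v+\theta\sum_{u\in U,\,u\nsim v}\eta_u^2
-\sum_{w\in C,\,w\nsim v}(\zeta_v^2+2\zeta_v\eta_w).
\]
When we sum over $C$, each $\eta_u^2$ receives the coefficient $\theta\ell_u\le d_u$. Thus
\begin{equation}
\label{upper}
\langle d\eta^2\rangle\le\sum_{v\in C}(d_vb_v^2-2\zeta_vr_v)
-\sum_{v\in C}\ \sum_{w\in C,\,w\nsim v}(\zeta_v^2+2\zeta_v\eta_w).
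\end{equation}

\medskip\noindent
\emph{Step 4: the contradiction.}
Combine (\ref{lower}) and (\ref{upper}), writing $s\eta_v=s\zeta_v-sb_v$ in the last sum of
(\ref{lower}) and using $s=h+\mu$. We get
\begin{equation}
\label{contra}
\sum_{v\in C}T_v+\sum_{\{v,w\}\subseteq C,\ v\nsim w}T_{vw}<0,
\end{equation}
where
\begin{align*}
T_v&=r_v\bigl(s+2\zeta_v+2\gamma(h+\eta_v)\bigr)-d_vb_v^2-i_vsb_v,\\
T_{vw}&=(\zeta_v+h)(\zeta_v+\mu)+(\zeta_w+h)(\zeta_w+\mu)+2\zeta_v\eta_w+2\zeta_w\eta_v .
\end{align*}
We show that all these terms are nonnegative.

If $b_v=0$, then $h+\eta_v\ge0$ and $s+2\zeta_v=(h+\eta_v)+y_v>0$. So $T_v\ge0$.
If $b_v>0$, then $\zeta_v=-h$, $\eta_v=-h-b_v$ and $s-2h=y_v+b_v$. Hence
\[
T_v=r_v(y_v+b_v)-b_v(2\gamma r_v+d_vb_v+i_vs).
\]
By (\ref{compl}) and (\ref{theta}),
\[
r_v\ge(d_v+1)(h+b_v)-\ell_vh\ge(d_v+1)b_v .
\]
Also $\gamma r_v=d_vy_v-1$, and $i_vs\le\ell_vs=2-(d_v-1)s\le2-(d_v-1)(y_v+b_v)$. So
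\[
2\gamma r_v+d_vb_v+i_vs\le(d_v+1)y_v+b_v\le(d_v+1)(y_v+b_v).
\]
The last two displays give $T_v\ge0$.

In $T_{vw}$ the first two products are nonnegative. So are the last two, unless
$\eta_v$ and $\eta_w$ have opposite signs, say $\eta_v>0>\eta_w$. Then $\zeta_v=\eta_v<h$, and the first
product is at least $\eta_v(h+2\mu)$. As $2\zeta_w\ge\eta_w-h$, the last two products sum to at least
$\eta_v(3\eta_w-h)$. Hence
\[
T_{vw}\ge\eta_v(2\mu+3\eta_w)=\eta_v(3y_w-\mu).
\]
Here $c\ge2$, so $n\ge4$, and (\ref{range}) gives $3y_w>3/(n-1)\ge2/(n-2)>\mu$.
Thus $T_{vw}\ge0$, which contradicts (\ref{contra}).
\end{proof}

\section{Side-Payment Model}
\label{sidepay}

In this section a coalition cares only about its total PageRank, as it would if one person
owned all of its vertices. Now the threshold does depend on $\alpha$. Let
\[
\kappa(n)=1+\frac{1-\alpha}{2-\alpha}\,(n-2).
\]
For $n=c+m$, the condition $c\le\kappa(n)$ is equivalent to $c-1\le\beta(m-1)$.

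\begin{theorem}
\label{thmside}
Let $\bm q$ be uniform, $0<\alpha<1$, $n\ge3$ and $k\ge2$. The side-payment model has a
$k$-strong equilibrium on $n$ vertices if and only if $k\le\kappa(n)$. In that case $K_n$ is one,
and it is the only connected one.
\end{theorem}

Uniqueness again comes from Theorem \ref{thmpairs}. We take the two sides of the
threshold in turn.

\subsection{Above the Threshold}

\begin{lemma}
\label{lemhub}
If $\kappa(n)<c\le n-1$, then any $c$ players have a profitable deviation from $K_n$ in the
side-payment model.
\end{lemma}

\begin{proof}
We have $m\ge1$ and $c-1>\beta(m-1)$, so $c\ge2$. One member $z$ keeps all her edges, and the
other members cut all their edges to $U$. This leaves two cliques sharing the vertex $z$.
Define $\hat{\bm y}$ to be $1/m$ on $U\cup\{z\}$ and $1/(\beta m)$ on $C\setminus\{z\}$.
By direct substitution, $M\hat{\bm y}$ equals $\alpha$ on $U\cup\{z\}$. On $C\setminus\{z\}$ it equals
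\[
\frac1m\Bigl(\frac{c-1}\beta-(c-2)-\beta\Bigr)=\frac\alpha m\Bigl(1+\frac{c-1}\beta\Bigr)>\alpha .
\]
Since $K$ is positive, $\hat y_x>y_x$ for every $x$. An outsider has degree $m$, so her payoff is
below $1$. The total payoff of the coalition therefore exceeds $c$.
\end{proof}

Suppose that $G$ is a $k$-strong equilibrium with $n\ge3$ and $k>\kappa(n)$. It is a disjoint union of
cliques by Theorem \ref{thmpairs}. For a component with $N\ge3$ vertices we have
$\lfloor\kappa(N)\rfloor+1\le\min(k,N-1)$, so Lemma \ref{lemhub} would break it.
Hence $G$ consists of at least two disjoint edges. Two players can join two of these into a path,
and both gain by Lemma \ref{maxp}. So no such $G$ exists.

\subsection{Up to the Threshold}

The following proposition shows that $K_n$ is a $k$-strong equilibrium for $k\le\kappa(n)$,
and so completes the proof of Theorem \ref{thmside}.

\begin{proposition}
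\label{propside}
Let $U$ be a clique of a graph $G$, let $C=V\setminus U$, and suppose that $c-1\le\beta(m-1)$.
Then $\sum_{v\in C}p_v\le c$. Equivalently, $\sum_{u\in U}\pi_u\ge m/n$.
\end{proposition}

\begin{proof}
A component inside $C$ contributes exactly its size, so we may assume that $G$ is connected.
The claim is trivial if $c=0$, and also if $m=1$, since then $G$ is $K_1$ or $K_2$. So let $c\ge1$ and $m\ge2$.
Then $c\le m-1$.

Let $f_x$ be the probability that a walk started at $x$ makes its first jump from a vertex of $C$,
and let $g_x=1-f_x$. Conditioning on the first step gives $M\bm f=\alpha D\bm1_C$, where
$\bm1_C$ is the indicator vector of $C$. In particular
\begin{equation}
\label{fg}
d_uf_u=\beta\sum_{x\sim u}f_x\quad(u\in U),\qquad
d_vg_v=\beta\sum_{x\sim v}g_x\quad(v\in C).
\end{equation}
Since $K$ is symmetric, $\bm1^T\bm f=\bm y^TD\bm1_C=\sum_{v\in C}p_v$. Put $F=\sum_{u\in U}f_u$ and
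$H=\sum_{v\in C}g_v$. The gain of the coalition is then
\[
\Delta=\sum_{v\in C}p_v-c=F-H .
\]
Summing all entries of $M\bm f=\alpha D\bm1_C$ also gives
$\sum_{u\in U}d_uf_u=\sum_{v\in C}d_vg_v$.

In the rest of the proof $u$ ranges over $U$, while $v$ and $w$ range over $C$.
Let $a_v$ be the number of neighbours of $v$ in $U$, and let $j_u=d_u-(m-1)$ be the number of neighbours
of $u$ in $C$. Define
\[
X_v=\sum_{u\sim v}(f_u-g_v)+(m-1)g_v-\sum_{w\sim v}g_w .
\]
Then
\begin{equation}
\label{sumX}
\sum_vX_v=\sum_uj_uf_u+(m-1)H-\sum_vd_vg_v=-(m-1)\Delta .
\end{equation}

We bound $X_v$ from below in two ways. Let $\tau=\beta/(1+\beta)$, so that $\beta(1-\tau)=\tau$.
By (\ref{fg}),
\[
\sum_{w\sim v}g_w=\frac{d_v-a_v}{\beta}\,g_v+\sum_{u\sim v}\Bigl(\frac{g_v}\beta-1+f_u\Bigr).
\]
The hypothesis gives $d_v-a_v\le c-1\le\beta(m-1)$. Hence
\begin{equation}
\label{X1}
X_v\ge a_v(\tau-g_v)/\tau .
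\end{equation}
On the other hand $\sum_{w\sim v}g_w\le H-g_v$, which gives
\begin{equation}
\label{X2}
X_v\ge\Delta-\sum_{u\nsim v}(f_u-g_v).
\end{equation}

Let $P=\{v\in C:g_v>\tau\}$. If $P$ is empty, then (\ref{sumX}) and (\ref{X1}) give $\Delta\le0$.
Suppose that $P$ is not empty. As $U$ is a clique, the first equation of (\ref{fg}) can be written as
\begin{equation}
\label{fu}
(m-\alpha+j_u)(f_u-\tau)=B+\beta\sum_{v\sim u}(\tau-g_v),
\qquad\text{where } B=\beta F-(m-\alpha)\tau .
\end{equation}

We claim that $B<0$. Let $\varphi$ be the minimum of $\bm f$ over $V$. By (\ref{fg}),
every $v\in C$ satisfies
\[
g_v\le\beta(1-\varphi)=\tau+\beta(\tau-\varphi).
\]
Since $P$ is not empty, $\varphi<\tau$. The same inequality gives $f_v\ge\alpha+\beta\varphi>\varphi$,
so the minimum is attained at some $u\in U$. For that $u$, equation (\ref{fu}) gives
\[
B\le-(m-\alpha+j_u-\beta^2j_u)(\tau-\varphi)<0,
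\]
as claimed.

Write $t^+=\max(t,0)$ and put $Z=\sum_va_v(\tau-g_v)^+$. From (\ref{fu}) and $B<0$ we get
\[
\sum_u(f_u-\tau)^+\le\frac{\beta Z}{m-\alpha}\le\frac Zc .
\]
So (\ref{X2}) gives $X_v\ge\Delta-Z/c$ for $v\in P$. Use (\ref{X1}) for the other members.
Then (\ref{sumX}) yields
\[
-(m-1)\Delta\ge\frac Z\tau+|P|\Bigl(\Delta-\frac Zc\Bigr)\ge|P|\,\Delta ,
\]
because $\tau<1$ and $|P|\le c$. Therefore $\Delta\le0$.
\end{proof}

\section{Conclusion}

For uniform jumps and $n\ge5$ we have found exactly how much collusion an undirected PageRank game
can withstand. Among connected graphs only the complete graph survives coalitions of two.
It then survives every coalition of at most half the players, and no graph without isolated
vertices does better. Side payments lower the critical fraction, for large $n$, from $1/2$ to
$(1-\alpha)/(2-\alpha)$.

The assumption on $\bm q$ cannot be dropped. For general $\bm q$ the complete graph has
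$\pi_v=(\alpha(n-1)q_v+\beta)/(n-\alpha)$, which is less than $q_v$ whenever $q_v>1/n$.
Two players with the same value $q_v>1/n$ can form their own component, where each receives
$q_v$, so both gain.

Theorem \ref{thmpairs} uses a move in which two players delete edges at the same time. So it does
not describe the equilibria of the original add-delete-model at a fixed $\alpha$.
We have also not determined which disjoint unions of cliques are $k$-strong equilibria.
Finally, how much PageRank can a coalition above the threshold take from the
outsiders, and do two overlapping cliques give the maximum?

\end{document}
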